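\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\qed}{\hfill \rule{1.3mm}{3mm}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\vspace{0.3cm}\noindent{\bf #1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vect}{vec}
\begin{document}

\title{\bf Studentizing the Fixed Effect Estimator under Arbitrary
Cross-sectional Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a fixed effect regression with $N$ units, $T$ periods and $k$
regressors, whose error vectors are i.i.d.\ over time with an arbitrary
covariance matrix. We construct a variance estimator that is exactly unbiased
and non-negative definite. For any scalar contrast, the resulting $t$-ratio is
asymptotically normal \emph{whenever} the ratio based on the true variance is,
provided that $\limsup k/T<1$. Nothing is assumed about $N/T$, the strength of
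dependence, the leverages, or moments beyond the second. When $k/T\to1$, no
standard error has this property. Conventional robust standard errors fail to
have it even with two regressors and Gaussian errors. We also obtain Wald tests,
a Berry--Esseen bound that is free of $N$, and a modified Driscoll--Kraay
estimator that is valid for every $N$ under serial dependence and
heteroskedasticity.
\end{abstract}

\section{Introduction}

Units in a panel are exposed to common shocks and to one another, and the
investigator seldom knows how strongly. Basak and Das (2018) classify this
dependence by the largest eigenvalue of the error covariance matrix $\Omega$.
Their main result (Theorem 2, with feasible versions in Theorems 4 and 5) asserts
asymptotic normality of the fixed effect estimator in two cases. The first is
strong dependence with a condition on the leading eigenvector. The second is
weak dependence with a fourth moment condition and $N/T\to0$.

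Related work has restrictions of a similar kind. Driscoll and Kraay (1998),
Gon\c{c}alves (2011), Vogelsang (2012) and Hidalgo and Schafgans (2021) normalize
all the slopes at a common rate. Gao, Liu, Peng and Yan (2025) allow dependence
of any strength for the mean of a linear process. Hansen and Lee (2019, Theorem 9)
let coefficients converge at different rates, but with periods as clusters their
condition on cluster sizes reads $N/T\to0$. Boot, Niccodemi and Wansbeek (2022)
give unbiased variance estimators, which need not be non-negative. Jing and
Mikusheva (2026) prove consistency of an unbiased estimator with many regressors.
Their conditions for one-way clustering allow heteroskedasticity, but they
restrict the design and bound the eigenvalues of $\Omega$.

Different rates arise naturally. A regressor that is aligned with an error
factor has a $\sqrt T$-consistent coefficient, and one that is orthogonal to it
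has a $\sqrt{NT}$-consistent coefficient. The error in the slow coefficient
enters the residuals, where it can overwhelm the variance of the fast one. We
therefore ask whether there is a standard error that works every time the
infeasible central limit theorem holds.

We show that there is. Theorem 2 reduces feasible inference to the infeasible
central limit theorem, for which a necessary and sufficient condition is
available. It covers every $N$ and $\Omega$, and a number of regressors
proportional to $T$. Theorem 4 shows that its range of $k/T$ is the best possible
for a scalar contrast. The estimator is a sum of classical residual variances
from $T$ auxiliary regressions. It modifies the panel-corrected estimator of Beck
and Katz (1995), and its residuals are in the spirit of the unrestricted
residuals of Zellner (1963).

Section 2 introduces the model and shows what goes wrong with existing standard
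errors. Subsection 3.1 treats pure cross-sectional dependence, and Subsection 3.2
adds time series dependence. Section 4 concludes. The theorems are proved after
the references.

\section{Cross-sectional Dependence along a Contrast}

Stack the $N$ observations of period $t$ and write
\begin{equation}\label{model}
Y_t=\mu+X_t\beta+\eps_t,\qquad t=1,\ldots,T,
\end{equation}
where $\mu\in\mathbb R^N$ and $\beta\in\mathbb R^k$ are unrestricted. The
$N\times k$ matrices $X_t$ are non-random. With random regressors, all assumptions
and conclusions are to be read conditionally on them. A tilde denotes deviation
from the time average, and $\sum_t\tilde X_t'\tilde X_t$ is assumed non-singular.

The parameter of interest is $\theta=R\beta$, where $R$ is $q\times k$. Its fixed
effect estimator $\hat\theta=R\hat\beta_{FE}$ satisfies
\begin{equation}\label{lin}
\hat\theta-\theta=\sum_td_t\eps_t,\qquad
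d_t=R\Big(\sum_s\tilde X_s'\tilde X_s\Big)^{-1}\tilde X_t'.
\end{equation}
We assume throughout that $V=\Var(\hat\theta)$ is non-singular. Limits are taken
as $T\to\infty$ with $q$ fixed. Everything else, including $N$, $k$, $R$ and the
error law, may change with $T$. We write $|\cdot|$ for the Euclidean norm,
$\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and
$\|\cdot\|_p$ for the $L^p$ norm. The variables $G,G_1,G_2$ are independent
standard normals.

In this section the $\eps_t$ are i.i.d.\ with mean zero and covariance $\Omega$,
so that $V=\sum_td_t\Omega d_t'$. Two quantities will be useful.

\head{Concentration over periods:} Put
\begin{equation}\label{ell}
w_t=\tr(V^{-1}d_t\Omega d_t'),\qquad \ell=\sum_tw_t^2.
\end{equation}

\head{Directional kurtosis:} Let $K\in[1,\infty]$ be the smallest constant such
that $E(a'\eps_t)^4\le K(a'\Omega a)^2$ for all $a\in\mathbb R^N$.

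\vspace{0.3cm}
\noindent{\it Example 1:} Since $\sum w_t=q$, we have
$q^2/T\le\ell\le q\max_tw_t$. Thus $\ell$ is of order $1/T$ when the periods
contribute comparably to $V$.

\vspace{0.2cm}
\noindent{\it Example 2:} Let $\eps_t=D\eta_t$, where $D$ is any matrix and
$\eta_t$ has independent standardized coordinates with fourth moments at most
$\kappa$. Then $K\le\max(3,\kappa)$. This includes spatial autoregressions and
factor models of any strength with independent innovations.

\vspace{0.2cm}
\noindent{\it Example 3:} Let $N$ be even and $T$ a multiple of four. Take
$v\in\{-1,1\}^N$ with $v'1_N=0$. Let $(a_t)$ and $(c_t)$ repeat the patterns
$(1,1,-1,-1)$ and $(1,-1,1,-1)$. Put $X_t=[\,a_tv,\ c_t(1_N+v)\,]$ and
$\theta=\beta_1$. Then $\sum\tilde X_t'\tilde X_t=NT\,{\rm diag}(1,2)$ and
$d_t=a_tv'/(NT)$.

\vspace{0.3cm}
Let $e_t$ be the fixed effect residuals, and let $\bar V=\sum_td_te_te_t'd_t'$ be
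the estimator clustered by period that Basak and Das use. Let $\lambda_F$ be the
largest eigenvalue of $E(\eps_t\eps_t'\otimes\eps_t\eps_t')$.

\vspace{0.3cm}
\noindent{\it Proposition 1: Consider Example 3 with $N/T\to\tau\in(0,\infty)$.
Let $f_t\sim N(0,1)$, $u_t\sim N(0,I_N)$ and $\zeta_t$ all be independent, where
$\zeta_t=\pm1$ with probability $1/(2N)$ each and $\zeta_t=0$ otherwise.

(i) If $\eps_t=f_t1_N+u_t$, then $(\hat\theta-\theta)/\sqrt V$ is exactly $N(0,1)$,
but
\[
(\hat\theta-\theta)/\sqrt{\bar V}\ \Rightarrow\ G_1\big/\sqrt{1+\tau G_2^2/4}.
\]
If instead $N/T\to\infty$, then $\bar V/V\to_p\infty$.

(ii) If $\eps_t=\zeta_tv+u_t$ or $\eps_t=f_t1_N+\zeta_tv+u_t$, then
$(\hat\theta-\theta)/\sqrt V$ has a non-normal limit. In the first case
$\|\Omega\|=2$ and $\lambda_F=O(N)$.}

\vspace{0.2cm}
\noindent{\sc Proof:} Put $g_t=v'u_t/\sqrt N$ and $\delta=\hat\beta_{FE}-\beta$.

(i) As $\sum a_tc_t=0$, the variables $\delta_1,\delta_2$ are independent centered
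normals. Their variances are $V=1/(NT)$ and $(N+2)/(4NT)$. The sequences
$1,a_t,c_t$ are orthogonal, so
\[
\frac{\bar V}V=\frac1T\sum_t\big(g_t-\bar g-a_t\sqrt N\delta_1-c_t\sqrt N\delta_2\big)^2
=1+N\delta_2^2+o_p(1+N/T).
\]
Both claims follow.

(ii) In both cases $V=2/(NT)$, and the ratio equals
$(2T)^{-1/2}\sum a_t(g_t+\sqrt N\zeta_t)$. Its characteristic function tends to
\[
\exp\big\{-s^2/4+[\cos(s\sqrt{\tau/2})-1]/\tau\big\},
\]
which is not Gaussian. In the first case $\Omega=I_N+vv'/N$. Moreover,
$\lambda_F^{1/2}$ is the supremum of $\|\eps_t'A\eps_t\|_2$ over symmetric $A$ with
$\|A\|_F=1$. Expanding the quadratic form bounds this by $\sqrt N+2+\sqrt{N+2}$.
\qed

\head{Remark 1:} When $f_t$ is present, dependence is strong and the leading
eigenvector $1_N$ lies in the column space of $X_t$. Hence the strong dependence
parts of Theorems 2 and 5 of Basak and Das need a further hypothesis. Their
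argument implicitly takes every contrast to have variance of order $1/T$. Part
(ii) also shows that $N/T\to0$ cannot simply be deleted from their weak dependence
part. In this design $\bar V$ coincides with the Beck--Katz estimator, so part (i)
applies to that estimator too.

\section{Linear Panel Data Models}

\subsection{Only Cross-sectional Dependence}

\head{Assumption B1:} The $\eps_t$ are i.i.d.\ with mean zero and finite
covariance matrix $\Omega$.

\vspace{0.3cm}
The benchmark is the infeasible central limit theorem
\begin{equation}\label{clt}
V^{-1/2}(\hat\theta-\theta)\Rightarrow N(0,I_q).
\end{equation}
Classical results describe when it holds. For a unit vector $l\in\mathbb R^q$, put
$\xi_t=l'V^{-1/2}d_t\eps_t$ and $\sigma_t^2=E\xi_t^2$, so that $\sum\sigma_t^2=1$.
Define
\[
\Lambda_T(\delta)=\sum_t\int_{|x|>\delta}|x|\,
\big|P(\xi_t\le x)-P(\sigma_tG\le x)\big|\,dx .
\]

\noindent{\it Proposition 2: Under B1, (\ref{clt}) holds if and only if
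$\Lambda_T(\delta)\to0$ for every $l$ and every $\delta>0$. Each of the following
is sufficient:

(i) the errors are Gaussian;

(ii) $K\ell\to0$;

(iii) $\sum\|d_t\|^4=O(N^{-2}T^{-3})$, $\lambda_{\min}(V)\ge h_N/(NT)$ and
$\lambda_F/(h_N^2T)\to0$, for some $h_N>0$.}

\vspace{0.2cm}
\noindent{\sc Proof:} Rotar's theorem (Rotar, 1975; Shiryaev, 1996, Chapter III,
\S5) concerns triangular arrays of row-wise independent centered variables with
$\sum\sigma_t^2=1$. It states that $\sum\xi_t\Rightarrow N(0,1)$ if and only if
$\Lambda_T(\delta)\to0$ for all $\delta>0$, with no negligibility assumption. The
Cram\'er--Wold device gives the first claim. Case (i) is immediate. Cases (ii) and
(iii) imply Lyapunov's condition, because $E\xi_t^4\le Kw_t^2$ and
$E\xi_t^4\le\lambda_F\|d_t\|^4/\lambda_{\min}(V)^2$. \qed

\head{Remark 2:} The argument of Basak and Das verifies (iii) with $h_N\asymp N$
and with $h_N\asymp1$. In Examples 1 and 2, condition (ii) holds for every $N$ and
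every strength of dependence.

\subsubsection{Estimation of Variance under Pure Cross-sectional Dependence}

Fix a period $t$ and apply its weights $d_t$ to \emph{every} period of the sample:
\[
d_tY_s=d_t\mu+(d_tX_s)\beta+d_t\eps_s,\qquad s=1,\ldots,T.
\]
This is a $q$-variate time series regression. Its errors are i.i.d.\ with
covariance $d_t\Omega d_t'$, which is the $t$-th term of $V$. We fit it afresh,
without using $\hat\beta_{FE}$.

Let $Z_t$ be the $T\times q$ matrix with rows $(d_tY_s)'$. Let $H_t$ be the
$T\times(1+qk)$ matrix with rows $(1,\vect(d_tX_s)')$. Let $M_t$ be the orthogonal
projection on the orthogonal complement of the columns of $H_t$. Put
\begin{equation}\label{vhat}
\hat V=\sum_{t=1}^T\frac{Z_t'M_tZ_t}{\nu_t},\qquad \nu_t=\tr M_t,\qquad
\nu=\min_t\nu_t\ge T-1-qk .
\end{equation}
No $N\times N$ matrix has to be formed. Studentized statistics are set to zero
when the variance estimate is singular.

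\head{Theorem 1:} {\it Assume B1 and $\nu\ge1$. Then $\hat V$ is non-negative
definite, its distribution does not depend on $(\mu,\beta)$, and $E\hat V=V$. For
every $l\in\mathbb R^q$,}
\[
\Var(l'\hat Vl)\le\frac{\max(2,K-1)}{\nu}\,(l'Vl)^2 .
\]

With Gaussian errors the relative variance is therefore at most that of
$\chi^2_\nu/\nu$, whatever $N$ and $\Omega$ may be. The next theorem is the main
result.

\head{Theorem 2:} {\it Assume B1 and $\liminf\nu/T>0$. The latter holds whenever
$\limsup qk/T<1$. Then (\ref{clt}) holds if and only if
\begin{equation}\label{feas}
V^{-1/2}\hat VV^{-1/2}\to_pI_q\quad\mbox{and}\quad
\hat V^{-1/2}(\hat\theta-\theta)\Rightarrow N(0,I_q).
\end{equation}
In that case
$(\hat\theta-\theta)'\hat V^{-1}(\hat\theta-\theta)\Rightarrow\chi^2_q$.
If $K$ is bounded, the condition on $\nu$ can be weakened to $\nu\to\infty$.}

\head{Remark 3:} The condition $\Lambda_T(\delta)\to0$ is thus necessary and
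sufficient for (\ref{feas}), and each case of Proposition 2 yields valid $t$ and
Wald tests. The theorem does not require $\ell\to0$, so a single period may account
for most of the variance.

\head{Remark 4:} Only the rank of $H_t$ matters. If time dummies are included as
controls, then $d_t1_N=0$ and they cost no degrees of freedom. A full set of $N$
unit-specific linear trends costs one.

\head{Remark 5:} Apart from the model (\ref{model}), the proofs use only that
$\hat\theta-\theta=\sum d_t\eps_t$ with known non-random weights. They therefore
cover the pooled estimator when the intercepts are equal.

\vspace{0.3cm}
With fourth moments there is a finite sample bound.

\head{Theorem 3:} {\it Assume B1, $q=1$ and $\nu\ge1$. For every $N$, $T$, $\Omega$
and every design,}
\[
\sup_x\Big|P\Big(\frac{\hat\theta-\theta}{\sqrt{\hat V}}\le x\Big)-\Phi(x)\Big|
\le6.1\sqrt{K\ell}+\frac{12K}{\sqrt\nu}.
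\]

\head{Remark 6:} If $K$ is bounded, $\ell=O(1/T)$ and $\limsup k/T<1$, the bound is
$O(T^{-1/2})$. This order cannot be improved. Take $N=k=1$, $T$ even, $X_t=(-1)^t$
and symmetric $\pm1$ errors. Then the $t$-ratio has an atom at zero with mass at
least of order $T^{-1/2}$.

\vspace{0.3cm}
For $N=q=1$ and Gaussian errors our statistic is Student's $t_\nu$, so
$\nu\to\infty$ cannot be dropped from Theorem 2. Without a bound on $K$, the
stronger condition on $k/T$ is unavoidable for any method.

\head{Theorem 4:} {\it Let $q=1$, $k\le T-1$ and $k/T\to1$, and let $N$ be
arbitrary. There are designs, and two sequences of error laws that both satisfy B1
and (\ref{clt}), with the following property. No statistic $\hat s>0$ satisfies
$(\hat\theta-\theta)/\hat s\Rightarrow N(0,1)$ under both laws for all sequences
$(\mu,\beta)$.}

\subsection{Both Cross-sectional and Time Series Dependence}

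We now let the errors be serially dependent and non-stationary. We apply the
dependence measure of Wu (2005) to each linear combination of the units.

\head{Assumption B2:} The errors are $\eps_t=g_t(\eta_t,\eta_{t-1},\ldots)$, where
the $\eta_r$ are independent random elements. They have mean zero and finite fourth
moments. A superscript $(r)$ indicates that $\eta_r$ is replaced by an independent
copy. There is a non-negative definite matrix $\Omega$ such that
\[
\|a'(\eps_t-\eps_t^{(t-j)})\|_4\le\rho_j(a'\Omega a)^{1/2}
\qquad(a\in\mathbb R^N,\ 1\le t\le T,\ j\ge0),
\]
where $(\rho_j)$ is summable and does not change with $T$. With $w_t$ and $\ell$
defined by (\ref{ell}) from this $\Omega$ and $V=\Var(\hat\theta)$, we have
$\sum w_t\le C_0$ for a constant $C_0$.

\vspace{0.3cm}
The last condition prevents serial correlation from cancelling the variance. The
eigenvalues of $\Omega$ remain unrestricted.

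\vspace{0.2cm}
\noindent{\it Example 4:} Let $\eps_t=Dz_t$ for any matrix $D$, where
$z_{it}=\sum_{j\ge0}\psi_{ij}\eta_{i,t-j}$. Let the $\eta_{it}$ be independent and
standardized, with bounded fourth moments. Suppose that $|\psi_{ij}|\le\psi_j$ for a
fixed summable sequence, and that the spectral densities of the $z_{it}$ are
uniformly bounded away from zero. Then B2 holds with $\Omega=DD'$. Each factor and
each idiosyncratic component may have its own dynamics.

\subsubsection{Estimation of Variance under Both Kinds of Dependence}

Choose a bandwidth $m\le T$. Let $A$ be the $(T+m-1)\times T$ matrix with entries
$A_{jt}=m^{-1/2}1\{j-m<t\le j\}$. Then $\Gamma=A'A$ has the Bartlett entries
$(1-|t-s|/m)_+$. Let $Z$ have rows $(d_te_t)'$, and let $H$ have rows
$\vect(d_t\tilde X_t)'$. Let $P_H$ be the orthogonal projection on the columns of
$AH$. Define
\[
\hat V_m=Z'A'(I-P_H)AZ .
\]
Without $P_H$ this is the Driscoll--Kraay estimator. The projection removes the
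error in $\hat\beta_{FE}$ exactly. Glinnan (2026) uses a regression adjustment of
long-run variances for a different purpose, namely to remove heterogeneous means.

\head{Theorem 5:} {\it Assume B2, $m\to\infty$ and $km\ell\to0$. Then (\ref{clt})
holds, and (\ref{feas}) and the $\chi^2_q$ limit hold with $\hat V_m$ in place of
$\hat V$. If the errors are serially uncorrelated, $m\to\infty$ is not needed and
one may take $m=1$.}

\head{Remark 7:} For fixed $k$ and $\ell=O(1/T)$, the conditions are $m\to\infty$
and $m/T\to0$, just as for a single time series. Neither $N$ nor the rates of the
individual coefficients appear.

\section{Conclusions}

The largest eigenvalue of $\Omega$ does not determine whether inference on a given
coefficient is valid. When the errors are i.i.d.\ over time, the estimator
(\ref{vhat}) makes every valid infeasible normal approximation feasible, for all
$N$ and $\Omega$. For one restriction, it does so over the largest possible range
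of $k/T$. A similar projection repairs the Driscoll--Kraay estimator.

Some questions remain. For $q>1$ we do not know whether $qk$ can be replaced by $k$
in Theorem 2. The conditions of Theorem 5 are only shown to be sufficient. Finally,
all our results condition on the regressors, and so exclude dynamic models.

\section*{References}

\begin{description}
\item Basak, G. K. and S. Das (2018): Understanding Cross-sectional Dependence in
Panel Data, arXiv:1804.08326.
\item Beck, N. and J. N. Katz (1995): What to Do (and Not to Do) with Time-Series
Cross-Section Data, {\it American Political Science Review}, 89, 634--647.
\item Boot, T., G. Niccodemi and T. Wansbeek (2022): Unbiased Estimation of the OLS
Covariance Matrix When the Errors Are Clustered, arXiv:2206.09644.
\item Chen, L. H. Y. and Q.-M. Shao (2007): Normal Approximation for Nonlinear
Statistics Using a Concentration Inequality Approach, {\it Bernoulli}, 13, 581--599.
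\item Driscoll, J. C. and A. C. Kraay (1998): Consistent Covariance Matrix
Estimation with Spatially Dependent Panel Data, {\it Review of Economics and
Statistics}, 80, 549--560.
\item Gao, J., F. Liu, B. Peng and Y. Yan (2025): Panel Data Estimation and
Inference: Homogeneity versus Heterogeneity, arXiv:2502.03019.
\item Glinnan, T. (2026): Design-Based Inference for Time-Series GMM,
arXiv:2606.31685.
\item Gon\c{c}alves, S. (2011): The Moving Blocks Bootstrap for Panel Linear
Regression Models with Individual Fixed Effects, {\it Econometric Theory}, 27,
1048--1082.
\item Hansen, B. E. and S. Lee (2019): Asymptotic Theory for Clustered Samples,
{\it Journal of Econometrics}, 210, 268--290.
\item Hidalgo, J. and M. Schafgans (2021): Inference without Smoothing for Large
Panels with Cross-sectional and Temporal Dependence, {\it Journal of Econometrics},
223, 125--160.
\item Jing, B. and A. Mikusheva (2026): Variance Estimation with Multi-way
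Clustering and Many Regressors, arXiv:2612.28905.
\item Liu, W. and W. B. Wu (2010): Asymptotics of Spectral Density Estimates,
{\it Econometric Theory}, 26, 1218--1245.
\item McLeish, D. L. (1974): Dependent Central Limit Theorems and Invariance
Principles, {\it Annals of Probability}, 2, 620--628.
\item Rotar, V. I. (1975): An Extension of the Lindeberg--Feller Theorem,
{\it Mathematical Notes}, 18, 660--663.
\item Shiryaev, A. N. (1996): {\it Probability}, 2nd ed., Springer.
\item Vogelsang, T. J. (2012): Heteroskedasticity, Autocorrelation, and Spatial
Correlation Robust Inference in Linear Panel Models with Fixed-Effects,
{\it Journal of Econometrics}, 166, 303--319.
\item Wu, W. B. (2005): Nonlinear System Theory: Another Look at Dependence,
{\it Proceedings of the National Academy of Sciences}, 102, 14150--14154.
\item Zellner, A. (1963): Estimators for Seemingly Unrelated Regression Equations:
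Some Exact Finite Sample Results, {\it Journal of the American Statistical
Association}, 58, 977--992.
\end{description}

\pagebreak

\head{PROOF OF THEOREM 1:}

Each coordinate of $s\mapsto d_t\mu+d_tX_s\beta$ is a linear combination of the
columns of $H_t$, so $M_t$ annihilates it. Fix a unit vector $l$ and put
$z_{ts}=l'V^{-1/2}d_t\eps_s$. Then
\begin{equation}\label{Q}
Q:=l'V^{-1/2}\hat VV^{-1/2}l=\sum_tQ_t,\qquad
Q_t=\frac1{\nu_t}\sum_{s,r}(M_t)_{sr}z_{ts}z_{tr}\ge0 .
\end{equation}
This expression is free of $(\mu,\beta)$. For fixed $t$, the $z_{ts}$ are i.i.d.\
copies of $\xi_t$. Hence $EQ_t=\sigma_t^2$ and $EQ=1$.

Since $M_t$ is a projection, $\sum_{s,r}(M_t)_{sr}^2=\nu_t$. If $K<\infty$, it
follows that
\[
\nu_t^2\Var Q_t=2\nu_t\sigma_t^4+(E\xi_t^4-3\sigma_t^4)\sum_s(M_t)_{ss}^2
\le\max(2,K-1)\,\nu_t\sigma_t^4 .
\]
Minkowski's inequality and $\sum\sigma_t^2=1$ give $\Var Q\le\max(2,K-1)/\nu$.
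Every vector is a multiple of some $V^{-1/2}l$, so the theorem follows. \qed

\head{PROOF OF THEOREM 2:}

Because $V$ may be badly conditioned, we first record a fact about square roots.

\head{Lemma 1:} {\it If $V^{-1/2}\hat VV^{-1/2}\to_pI_q$, then
$\hat V^{-1/2}V^{1/2}\to_pI_q$.}

\vspace{0.2cm}
\noindent{\sc Proof:} Put $W=V^{-1/2}\hat VV^{-1/2}$ and work on the event that $W$
is non-singular. Let
\[
F=\hat V^{1/2}V^{-1/2}-\hat V^{-1/2}V^{1/2}=\hat V^{-1/2}V^{1/2}(W-I).
\]
Since $\|\hat V^{-1/2}V^{1/2}\|^2=\|W^{-1}\|$, we have $F\to_p0$. Take orthonormal
eigenbases $(x_i)$ of $\hat V^{1/2}$ and $(y_j)$ of $V^{1/2}$, with eigenvalues
$\alpha_i$ and $\gamma_j$. Writing $r=\gamma_j/\alpha_i$,
\[
x_i'(I-\hat V^{-1/2}V^{1/2})y_j=(1-r)x_i'y_j,\qquad x_i'Fy_j=(r^{-1}-r)x_i'y_j .
\]
As $|1-r|\le|r^{-1}-r|$ for $r>0$, we get
$\|I-\hat V^{-1/2}V^{1/2}\|_F\le\|F\|_F$. \qed

\head{Proof of Theorem 2 (contd.):}

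By Lemma 1 and Slutsky's theorem, (\ref{feas}) implies (\ref{clt}). It also implies
the $\chi_q^2$ limit. For the converse, by Lemma 1 and polarization, it suffices to
show that (\ref{clt}) implies $Q\to_p1$ for each fixed $l$. If $K$ is bounded and
$\nu\to\infty$, this follows from Theorem 1.

In general, split (\ref{Q}) as $Q=Q^{d}+Q^{o}$, according as $s=r$ or $s\ne r$. For
fixed $t$, the products $z_{ts}z_{tr}$ with $s<r$ are centered and uncorrelated,
with variance $\sigma_t^4$. This needs second moments only. Hence
\[
\|Q^o\|_2\le\sum_t\sigma_t^2\sqrt{2/\nu_t}\le\sqrt{2/\nu}.
\]

Next, $Q^d=\sum_{t,s}\alpha_{ts}z_{ts}^2$, where $\alpha_{ts}=(M_t)_{ss}/\nu_t$
satisfies $0\le\alpha_{ts}\le1/\nu$ and $\sum_s\alpha_{ts}=1$. Fix $\delta,B>0$ and
put
\[
c_t=\max(\delta,B\sigma_t),\qquad U_s=\sum_t\alpha_{ts}\min(z_{ts}^2,c_t^2).
\]
Each $U_s$ is a function of $\eps_s$ alone, so the $U_s$ are independent. Moreover,
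$0\le U_s\le(T\delta^2+B^2)/\nu$ and $\sum EU_s\le1$. Therefore
\[
\Var\sum_sU_s\le(T\delta^2+B^2)/\nu .
\]
The remainder $Q^d-\sum U_s$ is non-negative, with mean
$\sum_tE(\xi_t^2-c_t^2)_+$. Use the identity
$E(\xi^2-c^2)_+=\int_c^\infty2xP(|\xi|>x)\,dx$. First $c_t\ge\delta$, and then
$c_t\ge B\sigma_t$, give
\[
\sum_tE(\xi_t^2-c_t^2)_+\le\sum_tE(\sigma_t^2G^2-c_t^2)_++2\Lambda_T(\delta)
\le E(G^2-B^2)_++2\Lambda_T(\delta).
\]
Since $EQ^d=1$, these bounds combine to
\[
E|Q-1|\le\sqrt{\frac2\nu}+\sqrt{\frac{T\delta^2+B^2}\nu}
+2E(G^2-B^2)_++4\Lambda_T(\delta).
\]
By Proposition 2, (\ref{clt}) implies $\Lambda_T(\delta)\to0$. As $T/\nu$ is
eventually bounded, letting $T\to\infty$, and then $\delta\to0$ and $B\to\infty$,
gives $E|Q-1|\to0$. \qed

\head{PROOF OF THEOREM 3:}

We use Theorem 2.1 of Chen and Shao (2007) in the following form. Let
$S=\sum\xi_t$, where the $\xi_t$ are centered functions of independent observations
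$\eps_t$, and $ES^2=1$. Let $\Delta$ be a function of all the observations, and let
$\Delta_t$ be a function of those other than $\eps_t$. Then
\begin{equation}\label{cs}
\sup_x|P(S+\Delta\le x)-\Phi(x)|\le6.1\sum E|\xi_t|^3+E|S\Delta|
+\sum E|\xi_t(\Delta-\Delta_t)| .
\end{equation}

Take $S=(\hat\theta-\theta)/\sqrt V$ and $Q=\hat V/V$. By Theorem 1,
$\omega^2:=\Var Q\le2K/\nu$. The function $g(x)=\max(x,1/2)^{-1/2}-1$ is
$\sqrt2$-Lipschitz and vanishes at 1. Put
\[
\Delta=Sg(Q),\qquad Q_{-t}=E(Q\mid\eps_s,\,s\ne t),\qquad
\Delta_t=(S-\xi_t)g(Q_{-t}).
\]
The $t$-ratio equals $S+\Delta$ unless $Q<1/2$. That event has probability at most
$2E|Q-1|\le2\omega$.

Group the terms of (\ref{Q}) by the set $\{s,r\}$ and center them. This writes $Q-1$
as a sum of orthogonal terms, each involving one or two error vectors. The
difference $Q-Q_{-t}$ is the sum of those that involve $\eps_t$. Hence
$\sum_t\|Q-Q_{-t}\|_2^2\le2\omega^2$.

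We now bound the three terms in (\ref{cs}). Here $w_t=\sigma_t^2$, so
\[
\sum E|\xi_t|^3\le\sqrt K\sum\sigma_t^3\le\sqrt{K\ell}.
\]
Since $ES^4\le\max(3,K)\le3K$, we have $E|S\Delta|\le\sqrt{6K}\,\omega$. Finally,
\[
\Delta-\Delta_t=\xi_tg(Q)+(S-\xi_t)\{g(Q)-g(Q_{-t})\},
\]
and $\|\xi_t(S-\xi_t)\|_2\le\sigma_t$ by independence. The Cauchy--Schwarz
inequality gives
\[
\sum E|\xi_t(\Delta-\Delta_t)|
\le\sqrt2\,\omega\sum\|\xi_t\|_4^2+\sqrt2\sum\sigma_t\|Q-Q_{-t}\|_2
\le(\sqrt{2K}+2)\,\omega .
\]
The terms containing $\omega$ add up to at most
$(\sqrt6+\sqrt2+4)\sqrt K\,\omega\le12K/\sqrt\nu$. \qed

\head{PROOF OF THEOREM 4:}

Let all $N$ units have the same regressors, intercept and errors. The data then
reduce to one vector $y\in\mathbb R^T$. Put $n=T-k$, so that $n\ge1$ and $n/T\to0$.

\vspace{0.2cm}
\noindent{\sc The design.} Let $L$ be the space of vectors that are supported on
the first $n$ coordinates and sum to zero. Then $L^\perp$ has dimension $k+1$ and
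contains $1_T$. Let $a$ vanish on the first $n$ coordinates and on at most one
other, and let its remaining entries be $\pm1$ in equal numbers. As regressors take
an orthogonal basis of $L^\perp\cap1_T^\perp$ whose first element is $a$. For
$\theta=\beta_1$,
\[
\hat\theta-\theta=W/|a|,\qquad W=a'\eps/|a| .
\]

\noindent{\sc The two laws.} Under $P_0$ the errors are $N(0,1)$. Under $P_1$ each
error has an added independent jump, equal to $\pm p^{-1/2}$ with probability $p/2$
each and to zero otherwise. We take $p=(nT)^{-1/2}$, so that $np\to0$ and
$Tp\to\infty$. The fourth moment Lyapunov ratio of $W$ is $O(1/(Tp))$. Thus
$W\Rightarrow N(0,1+j)$ under $P_j$, and (\ref{clt}) holds under both laws.

\vspace{0.2cm}
\noindent{\sc The contradiction.} Suppose that $\hat s$ exists, and put
$\Psi(x)=P(|G|\le x)$. Convergence along every parameter sequence is uniform
convergence. It therefore persists when the mean vector $b=Ey$ is drawn from
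$N(0,T^2\Pi)$, independently of $\eps$, where $\Pi$ is the projection on $L^\perp$.
Under this mixture,
\begin{equation}\label{cover}
P_j\big(|W|\le x|a|\hat s(y)\big)\to\Psi(x)\qquad(x>0,\ j=0,1).
\end{equation}
Let $y^*=b+(I-\Pi)\eps$. Given $\eps$, the laws of $y=b+\eps$ and $y^*$ are within
$|\Pi\eps|/T$ in total variation. The mean of this bound is at most $\sqrt{2/T}$.
So $y$ may be replaced by $y^*$ in (\ref{cover}).

Now $y^*$ depends only on $b$ and the first $n$ errors. It is therefore independent
of $W$, and its laws under $P_0$ and $P_1$ are within $np$ in total variation. The
distribution function of $W$ converges uniformly, so the left side of (\ref{cover})
equals
\[
E_0\Psi\big(x|a|\hat s(y^*)/\sqrt{1+j}\big)+o(1).
\]
The expectation is the same for $(j,x)=(0,1)$ and for $(j,x)=(1,\sqrt2)$. Hence
$\Psi(1)=\Psi(\sqrt2)$, which is false. \qed

\head{PROOF OF THEOREM 5:}

The coupling estimates follow the methods of Wu (2005) and Liu and Wu (2010).
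Constants $C$ depend only on $q$, $C_0$ and $\sum\rho_j$. We may assume that
$km\ell\le1$. Fix a unit vector $l$, and put $a_t=d_t'V^{-1/2}l$ and
$\xi_t=a_t'\eps_t$. Then $a_t'\Omega a_t\le w_t$, and $S=\sum\xi_t$ has variance
one. Set $\xi_t=w_t=0$ outside $1\le t\le T$, and $\rho_j=0$ for $j<0$.

\vspace{0.2cm}
\noindent{\sc Step 1: Moment bounds.} Let $E_r$ be expectation given
$(\eta_s)_{s\le r}$, and let $\Pi_r=E_r-E_{r-1}$. For an integrable function $U$ of
the innovations, $\Pi_rU=E_r(U-U^{(r)})$. Orthogonality and Burkholder's inequality
give
\begin{equation}\label{es}
\Var U\le\sum_r\|U-U^{(r)}\|_2^2,\qquad
\|U-EU\|_4^2\le C\sum_r\|U-U^{(r)}\|_4^2 .
\end{equation}
By B2 and Young's convolution inequality, for any non-random vectors $b_t$,
\begin{equation}\label{mom}
\Big\|\sum_tb_t'\eps_t\Big\|_4^2
\le C\sum_r\Big(\sum_t\rho_{t-r}(b_t'\Omega b_t)^{1/2}\Big)^2
\le C\sum_tb_t'\Omega b_t .
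\end{equation}
In particular, the vector $\xi=(\xi_t)$ satisfies $\Cov(\xi)\le CD_w$ in the matrix
order, where $D_w={\rm diag}(w_t)$. Thus $1\le C\sum w_t\le C\sqrt{T\ell}$. Together
with $2w_tw_s\le w_t^2+w_s^2$, this gives
\begin{equation}\label{aux}
1/T\le C\ell,\qquad \sum_{|t-s|<m}w_tw_s\le2m\ell .
\end{equation}

\noindent{\sc Step 2: Normality.} Fix $J$. Put $D_r=\sum_{j=0}^J\Pi_r\xi_{r+j}$ and
$v_r=\sum_{j=0}^Jw_{r+j}$. The $D_r$ are martingale differences. Since
$\|\Pi_r\xi_{r+j}\|_4\le\rho_j\sqrt{w_{r+j}}$,
\begin{equation}\label{mart}
\Big\|S-\sum_rD_r\Big\|_2\le\sqrt{C_0}\sum_{j>J}\rho_j,\qquad
\|D_r\|_4\le C\sqrt{v_r}.
\end{equation}
Jensen's inequality gives $\|E_rU-(E_rU)^{(s)}\|_4\le\|U-U^{(s)}\|_4$ for $s\le r$,
and the left side is zero for $s>r$. Hence
\[
\|D_r-D_r^{(s)}\|_4\le2\sqrt{v_r}\sum_{j=0}^J\rho_{r+j-s}.
\]
By (\ref{es}), H\"older's inequality and Young's inequality,
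\[
\Var\sum_rD_r^2\le C\sum_s\Big(\sum_rv_r\sum_{j=0}^J\rho_{r+j-s}\Big)^2
\le C(J+1)^2\sum_rv_r^2\le C(J+1)^4\ell\to0 .
\]
Also $\sum ED_r^4\le C(J+1)^2\ell\to0$.

A martingale difference array has a standard normal limit if its largest term tends
to zero in $L^2$ and its sum of squares tends to one in probability (McLeish, 1974,
Theorem 2.3). For large $J$, (\ref{mart}) keeps $\|\sum D_r\|_2$ close to one, so
this result applies to $D_r/\|\sum D_r\|_2$. Letting $J\to\infty$ in (\ref{mart})
gives $S\Rightarrow N(0,1)$. This proves (\ref{clt}).

\vspace{0.2cm}
\noindent{\sc Step 3: The estimator with known errors.} Let
$U=|A\xi|^2=\xi'\Gamma\xi$. By orthogonality of the $\Pi_r$,
\[
|\Cov(\xi_t,\xi_{t+h})|\le\sqrt{w_tw_{t+h}}\sum_j\rho_j\rho_{j+h}.
\]
Therefore
\[
|EU-1|\le2C_0\sum_{h\ge1}\min(1,h/m)\sum_j\rho_j\rho_{j+h},
\]
which is bounded and tends to zero as $m\to\infty$. With serially uncorrelated
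errors, $EU=1$ for every $m$.

Next, $U-U^{(r)}=(\xi-\xi^{(r)})'\Gamma(\xi+\xi^{(r)})$. Put
$\bar w_t=\sum_{|s-t|<m}w_s$. By (\ref{mom}),
$\|(\Gamma\xi)_t\|_4^2\le C\bar w_t$, and the same bound holds for $\xi^{(r)}$.
Hence (\ref{es}) and (\ref{aux}) give
\[
\Var U\le C\sum_r\Big(\sum_t\rho_{t-r}\sqrt{w_t\bar w_t}\Big)^2
\le C\sum_tw_t\bar w_t\le Cm\ell .
\]
So $U\to_p1$.

\vspace{0.2cm}
\noindent{\sc Step 4: The effect of estimation.} We have
$e_t=\eps_t-\bar\eps-\tilde X_t(\hat\beta_{FE}-\beta)$. The vector with entries
$a_t'\tilde X_t(\hat\beta_{FE}-\beta)$ lies in the column space of $H$. Writing
$\phi=(a_t'\bar\eps)_{t\le T}$, we therefore obtain
\[
Q:=l'V^{-1/2}\hat V_mV^{-1/2}l=|(I-P_H)A(\xi-\phi)|^2 .
\]
It follows that
\[
|Q-U|\le|P_HA\xi|^2+2\sqrt U\,|A\phi|+|A\phi|^2 .
\]
By (\ref{mom}), $E\phi_t^2\le Cw_t/T$. As $\|\Gamma\|\le m$, (\ref{aux}) gives
$E|A\phi|^2\le Cm/T\le Cm\ell$. The projection $P_H$ is non-random and has rank at
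most $qk$, so
\begin{align*}
E|P_HA\xi|^2&\le C\tr(P_HAD_wA')\le C\sqrt{qk}\,\|AD_wA'\|_F\\
&=C\Big(qk\sum_{t,s}\Gamma_{ts}^2w_tw_s\Big)^{1/2}\le C\sqrt{km\ell}.
\end{align*}
Thus $E|Q-U|\le C\sqrt{km\ell}\to0$, and $Q\to_p1$. Polarization, Lemma 1 and
Slutsky's theorem complete the proof. \qed

\end{document}
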